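\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pb}{\mbox{\rm (P)}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\ds}{\,\mathrm{d}s}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Infinite Horizon Sparse Optimal Control of Explosive Heat Equations without the Ambrosetti--Rabinowitz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
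\maketitle

\begin{abstract}
Infinite horizon problems with quadratic tracking and a sparsity promoting control cost are studied for semilinear heat equations whose solutions may blow up. Let the nonlinearity $f\in C^1(\R)$ satisfy $f(0)=0$ and $f'(s)\ge -C(1+|s|^r)$ with $r<4$. On $\R^n$, $n\le3$, we prove under this assumption alone that the supremum norm of a bounded state is controlled by its cost. Hence, among the admissible controls with bounded state there is an optimal one as soon as one of them has finite cost. Moreover, blow-up in finite time forces the energy to tend to $-\infty$. The same holds for the Neumann problem in a bounded $C^2$ domain if $r<2$, or if $f$ satisfies a further inequality, valid for all $f$ of one sign. For $n=3$ and $r=4$ existence can fail. If $f$ is nondecreasing near zero, the control region is bounded, and the diffusion is transient, then optimal controls satisfy an optimality system and vanish after a finite time, even without a spectral gap. On $\R$ and $\R^2$ without absorption this shutdown can fail.
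\end{abstract}

\section{Introduction}
\label{S1}

This paper deals with infinite horizon sparse optimal control of reaction diffusion equations that can explode. Its point of departure is the work \cite{CK22} of Casas and Kunisch, a sequel to \cite{CK17}. They obtain existence of optimal controls, first order conditions, and shutdown of the control in finite time under two hypotheses on the nonlinearity. It has to be monotone near the origin, and for large arguments it has to be monotone and dissipative. The second hypothesis excludes explosive reactions, for which stabilization matters most. We ask what has to be known about the nonlinearity at infinity for the control problem to be well posed.

Subsequent work on infinite horizon problems has addressed second order conditions and the approximation by finite horizons \cite{CK23,CJ26}, optimality conditions under detectability and stabilizability assumptions \cite{CKdet}, and the value function for small initial data \cite{KP}. For explosive equations and large data, the first obstacle is existence. A quadratic cost does not control the reaction term, so the states of a minimizing sequence might develop ever higher peaks. Lions \cite{Lions85} circumvented this by raising the exponent of the tracking term. Amann and Quittner \cite{AQ05} treated finite horizon problems with final observation by means of a priori bounds for superlinear parabolic equations. Such bounds go back to Cazenave and Lions \cite{CL84}, Giga \cite{Giga86}, and Quittner \cite{Q99,Q03}; see \cite{Q24} for a recent account. These energy methods obtain coercivity from an inequality of Ambrosetti--Rabinowitz type. With the sign convention of \eqref{E1.1} and $F'=f$, it reads
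\[
sf(s)\le\theta F(s)+C\quad\text{for some }\theta>2.
\]
Rescaling methods \cite{QS24} require instead positive solutions and a regular asymptotic behavior of $f$. We know of no earlier bound that reaches the Sobolev exponent without a structural hypothesis of one of these kinds.

Here we show that on $\R^n$, $n\le 3$, no such structure is needed. For $f\in C^1(\R)$ with $f(0)=0$, the inequality $f'(s)\ge-C(1+|s|^r)$ with $r<4$ implies that bounded states of bounded cost are uniformly bounded. Existence of optimal controls for feasible problems follows. In dimension three the restriction $r<4$ means Sobolev subcritical growth, and it is sharp. In bounded $C^2$ domains we obtain the same conclusions if $r<2$, or under an additional inequality which holds, for instance, for every $f$ of one sign.

The proof replaces the Ambrosetti--Rabinowitz inequality by a domain variation. The set where the state is large has small projections on the coordinate axes. It can therefore be dilated by a monotone vector field of small amplitude, and the associated Pohozaev identity shows that high peaks carry positive energy, whatever $f$ is. A suitable choice of the level and of the time makes the remaining terms negligible. Dilations are a classical tool for stationary problems \cite{Poh65}, where on $\R^n$ they allow very general nonlinearities \cite{BL83}. Small Lipschitz functions with unit slope on a thin set are familiar from geometric measure theory \cite{ACP05}. The use of the dissipated energy as a modulus of continuity in time comes from \cite{CL84}.

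The problem under consideration is
\[
\Pb\qquad \min_{u\in\Uad}J(u)=\frac12\int_0^\infty\!\!\int_\Omega(y_u-y_d)^2\dx\dt+\kappa j(u),\qquad j(u)=\int_0^\infty\|u(t)\|_{L^2(\omega)}\dt,
\]
where $\kappa>0$, $y_d\in L^2(Q)$,
\[
\Uad=\{u\in L^\infty(0,\infty;L^2(\omega)):u(t)\in\K\text{ for a.a. }t>0\},
\]
the set $\K\subset L^2(\omega)$ is closed, convex, and bounded, and $y_u$ solves
\begin{equation}
\left\{\begin{array}{l}
\partial_ty-\Delta y+ay+f(y)=g+u\chi_\omega\ \text{ in }Q=\Omega\times(0,\infty),\\[0.5ex]
\partial_ny=0\ \text{ on }\Gamma\times(0,\infty),\quad y(0)=y_0\ \text{ in }\Omega.
\end{array}\right.
\label{E1.1}
\end{equation}
Throughout, $1\le n\le3$, and $\Omega$ is either $\R^n$, in which case there is no boundary condition, or a bounded domain with boundary $\Gamma$ of class $C^2$. The set $\omega\subset\Omega$ is bounded and has positive measure. We assume $0\le a\in L^\infty(\Omega)$, $g\in L^2(Q)\cap L^\infty(0,\infty;L^2(\Omega))$, and $y_0\in L^2(\Omega)\cap L^\infty(\Omega)$. The model constraints are
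\begin{align}
&\K=\{v\in L^2(\omega):\|v\|_{L^2(\omega)}\le\gamma\},\quad\gamma>0,\label{E1.2}\\
&\K=\{v\in L^2(\omega):\alpha\le v\le\beta\text{ a.e. in }\omega\},\quad\alpha<0<\beta.\label{E1.3}
\end{align}

The plan is as follows. In Section \ref{S2} we state the uniform bound and deduce existence for \Pb. Section \ref{S3} provides two stationary inequalities, from which the bound is derived in Section \ref{S4}. Section \ref{S5} gives the optimality system and the shutdown property. There, as in \cite{CK22}, $f$ is monotone near zero, but the coercivity of $-\Delta+a$ is weakened to transience. Section \ref{S6} shows that existence can fail for $n=3$ and $r=4$, and that shutdown can fail without transience.

The results have the following limits. In contrast to \cite{CK22}, $f$ does not depend on $(x,t)$, and Lipschitz boundaries are not admitted. States are required to be bounded on all of $Q$, as in \cite{CJ26}, although no bound is prescribed. We do not claim that $r<4$ is sharp for $n\le2$. Finally, for bounded domains and $2\le r<4$, we do not know whether the additional inequality can be dropped.

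\section{The State Equation and Well-Posedness of Problem \Pb}
\label{S2}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|=\|\cdot\|_2$. For $0<T\le\infty$ we set $Q_T=\Omega\times(0,T)$ and
\[
W(0,T)=\{y\in L^2(0,T;H^1(\Omega)):\partial_ty\in L^2(0,T;H^1(\Omega)^*)\}.
\]
Further, $Q_\omega=\omega\times(0,\infty)$ and $\UU=L^1(0,\infty;L^2(\omega))\cap L^\infty(0,\infty;L^2(\omega))$. This space is continuously embedded in $L^2(Q_\omega)$.

\begin{definition}
A state associated with $u\in\UU$ is a function $y_u\in W(0,\infty)\cap L^\infty(Q)$ that satisfies \eqref{E1.1} in the variational sense. We put $J(u)=\infty$ if $u\notin\UU$ or if $u$ has no state. A control $u\in\Uad$ is feasible if $J(u)<\infty$.
\label{D2.1}
\end{definition}

The basic assumption on the nonlinearity is
\begin{equation}
f\in C^1(\R),\quad f(0)=0,\quad f'(s)\ge-C_f(1+|s|^r)\ \ \forall s\in\R,\quad\text{with }0<r<4.
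\label{E2.1}
\end{equation}
Since $f$ is locally Lipschitz, a control has at most one state. A solution in $L^2(Q)\cap L^\infty(Q)$ satisfies $f(y)\in L^2(Q)$ and therefore belongs to $W(0,\infty)$. We set $F(s)=\int_0^sf$ and $F^-=\max\{-F,0\}$, and we consider three alternative situations:
\begin{itemize}
\item[(A)] $\Omega=\R^n$.
\item[(B)] $\Omega$ is bounded and $r<2$.
\item[(C)] $\Omega$ is bounded and there exist $c_1,c_2,c_3\in\R$ such that
\begin{equation}
|f(s)|\le c_1(1+s^2)+c_2f(s)+c_3\big(2F(s)-sf(s)\big)\quad\forall s\in\R.
\label{E2.2}
\end{equation}
\end{itemize}

Here are some examples. The nonlinearities $f(y)$ admitted in \cite{CK22} have a derivative bounded from below, so they fall under (B). Every $f$ of one sign satisfies \eqref{E2.2} with $c_2=\pm1$ and $c_1=c_3=0$. With $c_2=0$, \eqref{E2.2} is a nonquadraticity condition in the spirit of \cite{CM94}, satisfied by $f(s)=-|s|^rs$. In particular, every polynomial of degree at most four that vanishes at zero is covered, on both kinds of domains. The explosive reactions
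\[
f(s)=-s^3(3+2\sin s)\quad\text{and}\quad f(s)=-|s|^3(3+2\sin s)
\]
satisfy \eqref{E2.1} with $r=3$ and violate the Ambrosetti--Rabinowitz inequality. Both are covered on $\R^n$, and the second one also in bounded domains.

For $y\in H^1(\Omega)\cap L^\infty(\Omega)$ we introduce the energy and its absolute counterpart,
\[
E(y)=\int_\Omega\Big(\frac12|\nabla y|^2+F(y)\Big)\dx,\qquad\EE(y)=\int_\Omega\big(|\nabla y|^2+|F(y)|\big)\dx.
\]
Let $T<\infty$ and $h\in L^2(Q_T)$, and let $y\in W(0,T)\cap L^\infty(Q_T)$ solve
\begin{equation}
\partial_ty-\Delta y+ay+f(y)=h\ \text{ in }Q_T,\qquad\partial_ny=0,\qquad y(0)=y_0.
\label{E2.3}
\end{equation}
Put $H^2_N=\{z\in H^2(\Omega):\partial_nz=0\}$. By linear regularity, $y$ belongs to $H^1(t,T;L^2(\Omega))\cap L^2(t,T;H^2_N)$ for every $t>0$. Hence $E(y(\cdot))$ is locally absolutely continuous on $(0,T]$. The following theorem is the main result.

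\begin{theorem}
Assume \eqref{E2.1} and one of {\rm(A)}, {\rm(B)}, {\rm(C)}. For every $R>0$ there is a constant $M_R$, depending only on $R$, $\Omega$, $a$, and $f$, with the following property. If $0<T<\infty$ and $y\in W(0,T)\cap L^\infty(Q_T)$ solves \eqref{E2.3} with
\begin{align}
&\|y_0\|+\|y_0\|_\infty+\|h\|_{L^2(Q_T)}+\|h\|_{L^\infty(0,T;L^2(\Omega))}+\|y\|_{L^2(Q_T)}\le R,\label{E2.4}\\
&E(y(T))\ge-R,\label{E2.5}
\end{align}
then $\|y\|_{L^\infty(Q_T)}\le M_R$.
\label{T2.1}
\end{theorem}

The proof occupies Sections \ref{S3} and \ref{S4}. We first draw the consequences. The next statement was known for power-like nonlinearities; see \cite{Giga86,Q03}.

\begin{corollary}
Assume \eqref{E2.1} and one of {\rm(A)}, {\rm(B)}, {\rm(C)}. Let $T<\infty$ and $h\in L^\infty(0,T;L^2(\Omega))$. If $y\in W(0,T')\cap L^\infty(Q_{T'})$ solves \eqref{E2.3} in $Q_{T'}$ for all $T'<T$, and $y\notin L^\infty(Q_T)$, then $E(y(t))\to-\infty$ as $t\uparrow T$.
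\end{corollary}

\begin{proof}
Otherwise $E(y(t_k))$ is bounded from below along a sequence $t_k\uparrow T$. Testing with $\partial_ty$ gives
\[
\frac{d}{dt}\Big(E(y)+\frac12\int_\Omega ay^2\dx\Big)\le\frac12\|h\|^2-\frac12\|\partial_ty\|^2.
\]
Thus $\partial_ty\in L^2(\Omega\times(T/2,T))$, and so $y\in L^2(Q_T)$. Theorem \ref{T2.1} now applies on every interval $(0,t_k)$ with the same $R$. This contradicts $y\notin L^\infty(Q_T)$.
\end{proof}

\begin{theorem}
Assume \eqref{E2.1} and one of {\rm(A)}, {\rm(B)}, {\rm(C)}. For every $L<\infty$, the set $\{y_u:u\in\Uad,\ J(u)\le L\}$ is bounded in $W(0,\infty)\cap L^\infty(Q)$. If there is a feasible control, then \Pb\ has a solution.
\label{T2.2}
\end{theorem}

\begin{proof}
Let $u\in\Uad$ and $J(u)\le L$. Then \eqref{E2.4} holds with $h=g+u\chi_\omega$, for all $T$, with some $R$ independent of $u$ and $T$. Since $y_u$ is bounded, $|F(y_u)|\le C_uy_u^2$ for some constant $C_u$. Hence $E(y_u(\cdot))$ is integrable over $(0,\infty)$, and \eqref{E2.5} holds for arbitrarily large $T$. Theorem \ref{T2.1} gives $|y_u|\le M_R$. Then $|f(y_u)|\le C|y_u|$ with $C$ independent of $u$. Testing \eqref{E1.1} with $y_u$, and then using the equation, we obtain the bound in $W(0,\infty)$.

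Let $\{u_k\}$ be a minimizing sequence with states $y_k$. Along a subsequence, $u_k\rightharpoonup\bar u\in\Uad$ in $L^2(Q_\omega)$ and $y_k\rightharpoonup\bar y$ in $W(0,\infty)$. By the Aubin--Lions lemma on bounded subcylinders, we may assume that $y_k\to\bar y$ almost everywhere. Consequently $|\bar y|\le M_R$ and $f(y_k)\rightharpoonup f(\bar y)$ in $L^2(Q)$, so $\bar y$ solves \eqref{E1.1} for $\bar u$. The functional $j$ is convex, and it is lower semicontinuous on $L^2(Q_\omega)$ by Fatou's lemma. Therefore $\bar u\in\UU$ and $J(\bar u)\le\liminf_kJ(u_k)$.
\end{proof}

Feasibility does not require small data. Suppose that $g=0$ and that $y_0\in C_c^2(\Omega)$ is supported in $\omega$. Then $(1-t)^+y_0$ is the state of a bounded control with compact support in time. This control is admissible if the bounds in \eqref{E1.2} or \eqref{E1.3} are large enough, whether or not the uncontrolled solution blows up.

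We close the section with two standard linear facts. Let $S(t)$ be the semigroup generated by $\Delta-a$ with the Neumann condition. It is self-adjoint, positivity preserving, and contractive in every $L^p(\Omega)$. Since $n\le3$, it satisfies (see \cite{Davies})
\begin{equation}
\|S(t)z\|_\infty\le C\min\{t,1\}^{-3/(2p)}\|z\|_p,\qquad t>0,\ \ 2\le p\le\infty.
\label{E2.6}
\end{equation}
Next, let $z$ be a variational solution of $\partial_tz-\Delta z+az+cz=h$, $\partial_nz=0$, where $c$ is bounded and $c(x,t)\ge-\lambda(t)$ with $\lambda\ge0$. By the weak maximum principle, for $t'<t$,
\begin{equation}
|z(t)|\le\exp\Big(\int_{t'}^t\lambda\ds\Big)\Big(S(t-t')|z(t')|+\int_{t'}^tS(t-s)|h(s)|\ds\Big).
\label{E2.7}
\end{equation}

\section{Auxiliary Stationary Inequalities}
\label{S3}

In this section $f$ is any $C^1$ function with $f(0)=0$, and no constant depends on $f$. We fix $y\in H^2_N$, which is bounded and continuous because $n\le3$, and a level $\nu>0$. We set
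\begin{align*}
&w=-\Delta y+f(y),&&e=\tfrac12|\nabla y|^2+F(y),\\
&\Omega_\nu=\{x\in\Omega:|y(x)|>\nu\},&&y^\nu=\max\{-\nu,\min\{y,\nu\}\}.
\end{align*}
Note that $e\in W^{1,1}(\Omega)$. Let $X$ be a bounded vector field which is tangent to $\Gamma$ and satisfies $DX\in L^p(\Omega)$ for some $p\in(3,\infty]$. Multiplying $w$ by $X\cdot\nabla y\in H^1(\Omega)$ and integrating by parts twice gives the Pohozaev identity
\begin{equation}
\int_\Omega e\dv X\dx=\int_\Omega(DX\,\nabla y)\cdot\nabla y\dx-\int_\Omega w\,X\cdot\nabla y\dx.
\label{E3.1}
\end{equation}

The first lemma is the substitute for the Ambrosetti--Rabinowitz inequality. Its essential feature is that $F^-$ is integrated only over the low levels.

\begin{lemma}
Let $2<q\le3$ and $\ell=\nu^{-q}\|y^\nu\|^q_{W^{1,q}(\Omega)}$. Then
\begin{equation}
\frac14\|\nabla y\|^2\le nE(y)+n\int_{\Omega\setminus\Omega_\nu}F^-(y)\dx+C\ell\,\|w\|\,\|\nabla y\|+C_\Gamma\,\ell\,\EE(y).
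\label{E3.2}
\end{equation}
The constants depend only on $\Omega$ and $q$, and $C_\Gamma=0$ if $\Omega=\R^n$.
\label{L3.1}
\end{lemma}

\begin{proof}
{\em Step 1 - The whole space.} Let $I_i\subset\R$ be the projection of the open set $\Omega_\nu$ on the $i$-th axis. If $s\in I_i$, then $|y^\nu|$ takes the value $\nu$ on the hyperplane $\{x_i=s\}$. Since $q>n-1$, the Sobolev inequality on this hyperplane gives
\[
\nu^q\le C\|y^\nu\|^q_{W^{1,q}(\{x_i=s\})}\quad\text{for a.a. }s\in I_i.
\]
For $n=1$ this simply reads $\nu=|y^\nu(s)|$. Integration in $s$ yields $|I_i|\le C\ell$. Define
\begin{equation}
X_i(x)=\int_0^{x_i}\chi_{I_i}(s)\ds,\qquad1\le i\le n.
\label{E3.3}
\end{equation}
Then $|X|\le C\ell$. The matrix $DX$ is diagonal with entries in $\{0,1\}$, and it is the identity in $\Omega_\nu$. Thus $d=n-\dv X$ takes values in $\{0,\dots,n\}$ and vanishes in $\Omega_\nu$. By \eqref{E3.1},
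\begin{equation}
nE(y)=\int_\Omega\Big[(DX\,\nabla y)\cdot\nabla y+\frac d2|\nabla y|^2\Big]\dx+\int_\Omega d\,F(y)\dx-\int_\Omega w\,X\cdot\nabla y\dx.
\label{E3.4}
\end{equation}
The bracket equals $|\nabla y|^2$ where $d=0$, and it is at least $\frac12|\nabla y|^2$ where $d\ge1$. Moreover $d\,F(y)\ge-nF^-(y)\chi_{\Omega\setminus\Omega_\nu}$. This proves \eqref{E3.2} with $C_\Gamma=0$.

{\em Step 2 - Bounded domains.} Cover $\bar\Omega$ by finitely many open sets $U_k$ with $C^2$ diffeomorphisms $\Theta_k$, having bounded second derivatives, from $U_k$ onto cubes centered at the origin. We require that $\Theta_k(U_k\cap\Omega)$ be the whole cube or its half $\{\xi_n>0\}$. Taking the sets small, we can also require that $D\Theta_k$ differ from a constant orthogonal matrix by at most $1/10$ in operator norm. Let $\{\eta_k\}$ be a smooth partition of unity on $\bar\Omega$ subordinate to this cover.

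Define $Y^k$ by \eqref{E3.3}, using the projections of $\Theta_k(U_k\cap\Omega_\nu)$. The slices of a cube or a half cube are rectangles, so the argument of Step 1 gives $|Y^k|\le C\ell$. Since $Y^k_n=0$ on $\{\xi_n=0\}$, the Lipschitz field
\[
X=\sum_k\eta_k\,(D\Theta_k)^{-1}\,(Y^k\circ\Theta_k)
\]
is tangent to $\Gamma$. It satisfies
\[
|X|+\Big|DX-\sum_k\eta_kB_k\Big|\le C\ell,\qquad B_k=(D\Theta_k)^{-1}\,(DY^k\circ\Theta_k)\,D\Theta_k.
\]
The function $d_k=n-\tr B_k$ takes values in $\{0,\dots,n\}$ and vanishes in $U_k\cap\Omega_\nu$. Where $d_k=0$, $B_k$ is the identity. Elsewhere $B_k$ differs from an orthogonal projection by at most $\frac19\cdot\frac{11}{10}+\frac1{10}<\frac14$. In both cases
\[
(B_k\xi)\cdot\xi+\frac{d_k}2|\xi|^2\ge\frac14|\xi|^2\quad\forall\xi\in\R^n.
\]
Identity \eqref{E3.4} holds for this $X$ with $d=n-\dv X$. Replacing $DX$ by $\sum_k\eta_kB_k$ and $d$ by $\sum_k\eta_kd_k$ changes its right hand side by at most $C\ell\,\EE(y)$. We conclude as in Step 1.
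\end{proof}

Since $F$ may change sign, bounds for $E(y)$ and $\nabla y$ do not by themselves control $F^-(y)$. A second choice of $X$ excludes cancellations.

\begin{lemma}
Let $2<q\le3$ and $0<\sigma<1/3$. There is a constant $C=C(\Omega,q,\sigma)$ such that
\begin{equation}
\int_{\Omega_\nu}F^-(y)\dx\le\frac12\|\nabla y\|^2+C|\Omega_\nu|^{1-2/q}\|\nabla y\|_q^2+C|\Omega_\nu|^\sigma\big(\|w\|\,\|\nabla y\|+\EE(y)\big).
\label{E3.5}
\end{equation}
\label{L3.2}
\end{lemma}

\begin{proof}
Let $\psi$ be the characteristic function of $\Omega_\nu\cap\{F(y)<0\}$, and let $\Phi$ solve $-\Delta\Phi+\Phi=\psi$, $\partial_n\Phi=0$. The $L^p$ theory on $\R^n$ and in $C^2$ domains \cite[Chapter 2]{Grisvard} gives
\[
\|\Phi\|_{W^{2,p}(\Omega)}\le C_p\|\psi\|_p\le C_p|\Omega_\nu|^{1/p},\qquad2\le p<\infty.
\]
With $p=1/\sigma>n$ we get $\|\Phi\|_\infty+\|\nabla\Phi\|_\infty\le C|\Omega_\nu|^\sigma$. The field $X=-\nabla\Phi$ is tangent to $\Gamma$, and $\psi=\dv X+\Phi$. Hence
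\[
\int_{\Omega_\nu}F^-(y)\dx=\int_\Omega\psi\Big(\frac12|\nabla y|^2-e\Big)\dx\le\frac12\|\nabla y\|^2-\int_\Omega e\dv X\dx+\|\Phi\|_\infty\EE(y).
\]
It remains to insert \eqref{E3.1} and to use H\"older's inequality with $DX\in L^{q/(q-2)}(\Omega)$.
\end{proof}

\section{Uniform Boundedness of the States}
\label{S4}

This section contains the proof of Theorem \ref{T2.1}, split into three subsections. We let $y$ be as in that theorem and put $w=-\Delta y+f(y)$. The positive constants $C$ and $c$ depend on $R$, $\Omega$, $a$, $f$, and $r$, but never on $y$ or $T$.

\subsection{Preliminary estimates}

\begin{lemma}
It suffices to prove Theorem \ref{T2.1} under the additional assumption
\begin{equation}
|f(s)|\le C(|s|+|s|^{r+1})\quad\forall s\in\R.
\label{E4.1}
\end{equation}
\end{lemma}

\begin{proof}
By symmetry we only consider $s\ge0$. The lower bound for $f(s)$ follows from \eqref{E2.1}. If the upper bound fails, then $\limsup_{s\to\infty}f(s)/s^{r+1}=\infty$. In view of \eqref{E2.1}, there are then arbitrarily large $s_0$ such that $f\ge s_0$ on $[s_0,2s_0]$. The function
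\[
z(t)=\int_0^t\mathrm{e}^{-(t-s)}S(t-s)|h(s)|\ds
\]
satisfies $0\le z\le C$ by \eqref{E2.6}. Fix such an $s_0$ with $s_0\ge\max\{R,C\}$. Then $\hat y=s_0+z$ satisfies $\hat y(0)\ge y_0$ and
\[
\partial_t\hat y-\Delta\hat y+a\hat y+f(\hat y)\ge|h|-z+s_0\ge h.
\]
By comparison, $y\le\hat y\le2s_0$. We may therefore replace $f$ on $[2s_0,\infty)$ by its tangent line at $2s_0$. This changes neither the equation for $y$ nor its energy. It preserves \eqref{E2.1} and \eqref{E2.2}, with constants depending only on $f$, $\Omega$, $a$, and $R$.
\end{proof}

From now on \eqref{E4.1} is assumed. In particular $|F(s)|\le C(s^2+|s|^{r+2})$.

\begin{lemma}
There is $\tau_0\in(0,1/2]$, independent of $y$ and $T$, such that $|y|\le2R$ for $t\le\min\{T,2\tau_0\}$. Suppose that $T>2\tau_0$, and set
\[
I=[\tau_0,T],\qquad M=\max\{1,\|y\|_{L^\infty(Q_T)}\},\qquad N=1+\max_{t\in I}\EE(y(t)).
\]
Then
\begin{align}
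&\max_{t\in I}\big(\|y(t)\|+|E(y(t))|\big)+\int_I\big(\|\partial_ty\|^2+\|w\|^2\big)\dt\le C,\label{E4.2}\\
&M\le CN^b,\quad\text{where }b=\frac2{4-r}.\label{E4.3}
\end{align}
\end{lemma}

\begin{proof}
Let $M(t)=\sup_{s\le t}\|y(s)\|_\infty$. Since $f(s)/s\ge-C_f(1+|s|^r)$, \eqref{E2.6} and \eqref{E2.7} give, for $0<\tau\le1$,
\begin{equation}
\|y(t+\tau)\|_\infty\le\exp\big(C_f(1+M(t+\tau)^r)\tau\big)\Big(\big\|S(\tau)|y(t)|\big\|_\infty+C\tau^{1/4}\Big).
\label{E4.4}
\end{equation}
This shows that $M(\cdot)$ is continuous. Since $M(0)\le R$, inequality \eqref{E4.4} with $t=0$ shows that $M(\cdot)$ cannot reach $2R$ in $[0,2\tau_0]$ if $\tau_0$ is small enough.

Testing \eqref{E2.3} with $y$ on $(0,\tau_0)$, we find $t'\in(0,\tau_0)$ with $\|y(t')\|_{H^1(\Omega)}\le C$, and hence $E(y(t'))\le C$. We have $\frac d{dt}E(y)=\int_\Omega w\,\partial_ty\dx$ and $w+\partial_ty=h-ay$. Therefore
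\[
2\frac d{dt}E(y)+\|w\|^2+\|\partial_ty\|^2=\|h-ay\|^2.
\]
By \eqref{E2.4}, the integral of the right hand side over $(0,T)$ is at most $C$. Together with \eqref{E2.5}, this bounds $|E(y)|$ and the integral of $\|w\|^2+\|\partial_ty\|^2$ on $[t',T]$. The bound for $\|y(t)\|$ follows from $\frac d{dt}\|y\|^2\le2\|y\|\,\|\partial_ty\|$ and \eqref{E2.4}. This proves \eqref{E4.2}.

Finally, $\|y(t)\|_6\le CN^{1/2}$ for $t\in I$. We use \eqref{E4.4} with $\tau=\tau_0M^{-r}$, and \eqref{E2.6} with $p=6$. This gives $\|y(t)\|_\infty\le CM^{r/4}N^{1/2}$ for $t\ge2\tau_0$. Hence $M\le CM^{r/4}N^{1/2}$, which is \eqref{E4.3}.
\end{proof}

It remains to bound $N$ when $T>2\tau_0$. We may assume that $N$ exceeds any given constant.

\subsection{Choice of a level and of a time}

We fix
\begin{equation}
\delta=\frac{4-r}{20}\ \text{ in cases (A) and (C)},\qquad\delta=\frac{2-r}{20}\ \text{ in case (B)},\qquad\eps=\frac\delta{8b}.
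\label{E4.5}
\end{equation}
Thus $0<\eps<\delta<1/5$ and $r\le4-20\delta$ in all cases. The next lemma provides a time at which a large negative potential energy is present, almost none of it lies at low levels, and the residual $w$ is moderate.

\begin{lemma}
If $N$ is large enough, there exist $m\ge1$, $V>0$, and $t_1\in I$ with $y(t_1)\in H^2_N$ such that, with $\nu=m^{1-\delta}$ and $\rho=1+\|w(t_1)\|$,
\begin{align}
&N\le Cm^8,\qquad N\le Cm^\delta V,\qquad cm^\eps\le V\le Cm^r,\label{E4.6}\\
&\int_{\{|y(t_1)|\le\nu\}}F^-(y(t_1))\dx\le m^{-\eps\delta}V,\qquad\int_\Omega F^-(y(t_1))\dx\ge\frac V2,\label{E4.7}\\
&\rho^2N\le Cm^{r+2\delta}.\label{E4.8}
\end{align}
\label{L4.3}
\end{lemma}

\begin{proof}
{\em Step 1 - The level.} Let $\zeta(s)=\min\{1,(2-|s|)^+\}$. For $m\ge1$ define
\[
V_m(t)=\int_\Omega\zeta\Big(\frac{y(t)}m\Big)F^-(y(t))\dx,\qquad V_m^*=\max_{t\in I}V_m(t).
\]
The function $m\mapsto V_m^*$ is continuous, and it is constant for $m\ge M$. By \eqref{E4.1} and \eqref{E4.2}, $V_m^*\le\min\{N,Cm^r\}$. The identity
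\[
\frac12\|\nabla y\|^2+\int_\Omega|F(y)|\dx=E(y)+2\int_\Omega F^-(y)\dx
\]
and \eqref{E4.2} show that $V_M^*\ge cN$ for large $N$.

Choose $m\in[1,M]$ that maximizes $m^{-\eps}V_m^*$, and put $V=V_m^*$. By \eqref{E4.3},
\[
m^{-\eps}V\ge M^{-\eps}V_M^*\ge cN^{1-b\eps}\ge cN^{1/2}.
\]
This gives $V\ge cm^\eps$ and $N\le CV^2\le Cm^8$. It also gives $N\le CN^{b\eps}V\le Cm^{8b\eps}V=Cm^\delta V$. Thus \eqref{E4.6} holds. By maximality, $V_\nu^*\le(\nu/m)^\eps V=m^{-\eps\delta}V$. Hence the first inequality in \eqref{E4.7} holds for every $t_1\in I$.

{\em Step 2 - The variation of $V_m$ in time.} Let $\vartheta(s)=\zeta(s/(2m))^2f(s)$. This function is Lipschitz, and $\vartheta'\ge-Cm^r$ by \eqref{E2.1} and \eqref{E4.1}. Testing $w=-\Delta y+f(y)$ with $\vartheta(y)$ gives, for a.a.\ $t\in I$,
\[
\Big\|\zeta\Big(\frac y{2m}\Big)f(y)\Big\|^2\le\|w\|\,\Big\|\zeta\Big(\frac y{2m}\Big)f(y)\Big\|+Cm^rN.
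\]
Consequently
\[
\|f(y)\|_{L^2(\{|y|\le2m\})}\le\|w\|+C(m^rN)^{1/2}.
\]
For $|s|\le2m$ we have $F(s)^2\le Cm^{r+2}|F(s)|$, so that
\[
m^{-1}\|F(y)\|_{L^2(\{|y|\le2m\})}\le C(m^rN)^{1/2}.
\]
The function $V_m$ is absolutely continuous. By the chain rule and the last two estimates,
\[
|V_m'(t)|\le\|\partial_ty\|\big(\|w\|+C(m^rN)^{1/2}\big).
\]
With \eqref{E4.2} we obtain
\begin{equation}
|V_m(t)-V_m(t')|\le C+C\big(m^rN|t-t'|\big)^{1/2}\quad\forall t,t'\in I.
\label{E4.9}
\end{equation}

{\em Step 3 - The time.} Set $\tau=c_0V^2m^{-r}N^{-1}$. Since $V\le\min\{N,Cm^r\}$, we have $\tau\le\tau_0\le|I|$ if the constant $c_0$ is small. Let $I_0\subset I$ be an interval of length $\tau$ that contains a maximum point of $V_m$. By \eqref{E4.9},
\[
V_m(t)\ge V-C-C\sqrt{c_0}\,V\ge\frac V2\quad\forall t\in I_0,
\]
provided that $c_0$ is small and that $N$, and hence $V$, is large. By \eqref{E4.2} there is $t_1\in I_0$ with $y(t_1)\in H^2_N$ and $\rho^2\le C/\tau$. The second inequality in \eqref{E4.7} holds at $t_1$. Finally, by \eqref{E4.6},
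\[
\rho^2N\le\frac{CN}\tau\le Cm^r\frac{N^2}{V^2}\le Cm^{r+2\delta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T2.1}}

Take $m$, $V$, $\nu$, $\rho$, and $t_1$ from Lemma \ref{L4.3}. We write $y$ and $w$ for $y(t_1)$ and $w(t_1)$, and we apply Section \ref{S3} with
\[
q=2+\frac{\eps\delta}{4k},\quad\text{where }k=32b,\qquad\text{and}\qquad\sigma=\frac{1-\delta}3.
\]
These exponents depend only on $r$. By \eqref{E4.8} and $r\le4-20\delta$,
\begin{equation}
\|w\|\,\|\nabla y\|\le\rho N^{1/2}\le Cm^{2-9\delta}.
\label{E4.10}
\end{equation}

{\em Step 1 - Estimate of $\ell$.} Elliptic regularity, \eqref{E4.1}--\eqref{E4.3}, \eqref{E4.6}, and \eqref{E4.10} give
\[
\|y\|_{W^{1,6}(\Omega)}\le C\big(\|w\|+\|f(y)\|+\|y\|\big)\le C(\rho+M^r)\le Cm^k.
\]
For $\xi\ge0$ and $K\ge1$ we have $\xi^q\le K^{q-2}\xi^2+K^{-3}\xi^6$. Choosing $K=m^{2k}$ we infer
\begin{equation}
\|z\|^q_{W^{1,q}(\Omega)}\le Cm^{\eps\delta/2}\big(1+\|\nabla z\|^2\big)\quad\text{for }z=y\text{ and for }z=y^\nu.
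\label{E4.11}
\end{equation}
Since $\nu^{-q}\le\nu^{-2}$, the number $\ell$ of Lemma \ref{L3.1} satisfies
\begin{equation}
\ell\le Cm^\delta\nu^{-2}\big(1+\|\nabla y^\nu\|^2\big)\le Cm^{3\delta-2}N.
\label{E4.12}
\end{equation}
Together with \eqref{E4.10} and \eqref{E4.6}, this yields
\begin{equation}
\ell\,\|w\|\,\|\nabla y\|\le Cm^{-6\delta}N\le Cm^{-\delta}V.
\label{E4.13}
\end{equation}

{\em Step 2 - The boundary term.} We claim that
\begin{equation}
\ell\le Cm^{-2\delta}\quad\text{in cases (B) and (C)}.
\label{E4.14}
\end{equation}
In case (B), \eqref{E4.6} gives $N\le Cm^{r+\delta}$. Hence $\ell\le Cm^{r-2+4\delta}=Cm^{-16\delta}$ by \eqref{E4.12}.

In case (C), the Neumann condition implies
\[
\int_\Omega f(y)\dx=\int_\Omega w\dx,\qquad\int_\Omega\big(2F(y)-yf(y)\big)\dx=2E(y)-\int_\Omega wy\dx.
\]
Thus \eqref{E2.2} and \eqref{E4.2} give $\|f(y)\|_1\le C\rho$, and
\[
\|\nabla y^\nu\|^2=\int_\Omega(w-f(y))\,y^\nu\dx\le C\nu\rho.
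\]
The first inequality in \eqref{E4.12} now gives $\ell\le Cm^{2\delta-1}\rho$. We multiply the square of this bound by the second bound in \eqref{E4.12} and use \eqref{E4.10}:
\[
\ell^3\le Cm^{7\delta-4}\rho^2N\le Cm^{-11\delta}.
\]
This proves \eqref{E4.14}. Since $C_\Gamma=0$ in case (A), we have in all three cases
\begin{equation}
C_\Gamma\,\ell\,\EE(y)\le Cm^{-2\delta}N\le Cm^{-\delta}V.
\label{E4.15}
\end{equation}

{\em Step 3 - The gradient is small compared with $V$.} We insert \eqref{E4.2}, \eqref{E4.7}, \eqref{E4.13}, and \eqref{E4.15} in \eqref{E3.2}. Since $1\le Cm^{-\eps}V$, we get
\begin{equation}
1+\|\nabla y\|^2\le C\big(1+m^{-\eps\delta}V+m^{-\delta}V\big)\le Cm^{-\eps\delta}V.
\label{E4.16}
\end{equation}
By \eqref{E4.11} it follows that
\begin{equation}
\|\nabla y\|_q^2\le1+\|\nabla y\|_q^q\le Cm^{-\eps\delta/2}V.
\label{E4.17}
\end{equation}

{\em Step 4 - So is the potential energy.} Chebyshev's inequality in $L^2(\Omega)$ and in $L^6(\Omega)$ gives $|\Omega_\nu|\le C\nu^{-2}$ and $|\Omega_\nu|\le C(N\nu^{-2})^3$. In particular $|\Omega_\nu|\le C$. Since $\delta<1/5$ and $N\ge1$, we also get
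\[
|\Omega_\nu|^\sigma\le Cm^{-2(1-\delta)^2/3}\le Cm^{-2\delta},\qquad|\Omega_\nu|^\sigma\le CNm^{-2(1-\delta)^2}\le CNm^{4\delta-2}.
\]
We use the first bound for the term $\EE(y)\le N$, and the second one together with \eqref{E4.10}:
\[
|\Omega_\nu|^\sigma\big(\|w\|\,\|\nabla y\|+\EE(y)\big)\le Cm^{-2\delta}N\le Cm^{-\delta}V.
\]
Now \eqref{E3.5}, \eqref{E4.16}, and \eqref{E4.17} yield $\int_{\Omega_\nu}F^-(y)\dx\le Cm^{-\eps\delta/2}V$. With both inequalities in \eqref{E4.7} we arrive at
\[
\frac V2\le\int_\Omega F^-(y)\dx\le Cm^{-\eps\delta/2}V.
\]
Therefore $m\le C$. Then $N\le C$ by \eqref{E4.6}, and $M\le C$ by \eqref{E4.3}. \qed

\begin{remark}
Conditions {\rm(B)} and {\rm(C)} were used only for \eqref{E4.14}. They can be omitted if $\|\nabla y\|_{L^2(Q_T)}\le R$ is added to \eqref{E2.4}. Indeed, $t_1$ can then be chosen so that also $1+\|\nabla y(t_1)\|^2\le C/\tau$. Hence $(1+\|\nabla y(t_1)\|^2)^2\le CN/\tau\le Cm^{r+2\delta}$, and \eqref{E4.12} gives $\ell\le Cm^{-6\delta}$. Consequently, if a positive multiple of $\|\nabla y_u\|^2_{L^2(Q)}$ is added to $J$, then Theorem \ref{T2.2} holds in every bounded $C^2$ domain under \eqref{E2.1} alone.
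\end{remark}

\section{Optimality Conditions for Problem \Pb}
\label{S5}

In this section we assume \eqref{E2.1} and
\begin{align}
&\exists\,m_f>0\text{ such that }f'(s)\ge0\text{ for }|s|\le m_f,\label{E5.1}\\
&a\not\equiv0\quad\text{or}\quad\Omega=\R^3.\label{E5.2}
\end{align}
Condition \eqref{E5.1} is the hypothesis at the origin of \cite{CK22}. If $a\ge a_0>0$ and $f'(0)>-a_0$, it can be achieved by moving a constant from $a$ into $f$.

Condition \eqref{E5.2} says that $S(t)$ is transient. It does not provide a spectral gap on $\R^n$. However, by the Poincar\'e inequality if $a\not\equiv0$, and by the Sobolev inequality if $\Omega=\R^3$, for every bounded measurable $D\subset\Omega$ there is $C_D$ with
\[
\|z\|_{L^2(D)}\le C_D\|A^{1/2}z\|\quad\forall z\in H^1(\Omega),\qquad A=-\Delta+a.
\]
By duality and the spectral theorem, every $v\in L^2(\Omega)$ that vanishes outside $D$ satisfies
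\begin{equation}
\int_0^\infty\|S(t)v\|^2\dt=\frac12\|A^{-1/2}v\|^2\le\frac{C_D^2}2\|v\|^2.
\label{E5.3}
\end{equation}

We fix a feasible control $\bar u$ with state $\bar y$. Constants may now depend on this pair. From \eqref{E2.6} and \eqref{E2.7} we get
\[
\|\bar y(t+\tau)\|_\infty\le C\big(\tau^{-3/4}\|\bar y(t)\|+\tau^{1/4}\big),\qquad0<\tau\le1.
\]
Since $\bar y\in W(0,\infty)$, we have $\|\bar y(t)\|\to0$, and therefore $\|\bar y(t)\|_\infty\to0$ as $t\to\infty$. We choose $t_*$ such that $|\bar y|\le m_f/2$ for $t\ge t_*$.

\begin{lemma}
Every control in a neighborhood of $\bar u$ in $\UU$ has a state. For $v\in\UU$, the quotients $(y_{\bar u+\theta v}-\bar y)/\theta$ converge in $L^2(Q)$, as $\theta\to0$, to the solution $z_v$ of
\[
\partial_tz-\Delta z+az+f'(\bar y)z=v\chi_\omega,\qquad\partial_nz=0,\qquad z(0)=0.
\]
\label{L5.1}
\end{lemma}

\begin{proof}
Let $Z_v(t)=\int_0^tS(t-s)|v(s)|\chi_\omega\ds$. By \eqref{E2.6}, and by \eqref{E5.3} with Minkowski's inequality,
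\[
\|Z_v\|_{L^\infty(Q)}+\|Z_v\|_{L^2(Q)}\le C\|v\|_{\UU}.
\]
Let $\pi$ be the projection of $\R$ onto $[-m_f/2,m_f/2]$. The equation
\[
\partial_tz-\Delta z+az+f(\bar y+\pi(z))-f(\bar y)=v\chi_\omega,\qquad\partial_nz=0,\qquad z(0)=0,
\]
has a globally Lipschitz nonlinearity, and hence a global solution. Its nonlinear term can be written as $cz$, with $|c|\le C$ and, by \eqref{E5.1}, $c\ge0$ for $t\ge t_*$. Thus \eqref{E2.7} gives $|z|\le CZ_v$. If $\|v\|_{\UU}$ is small, then $\pi(z)=z$, and $\bar y+z$ is the state of $\bar u+v$.

Now let $v\in\UU$ be arbitrary and apply this to $\theta v$. The quotients are dominated by $CZ_v\in L^2(Q)$. They solve linear equations whose coefficients converge uniformly to $f'(\bar y)$. Hence they converge to $z_v$ in $L^2(Q_T)$ for every $T$, and by domination in $L^2(Q)$.
\end{proof}

As in \cite{CK22}, the adjoint state is obtained from finite horizons. For $T>0$ let $\varphi_T\in W(0,T)$ solve
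\begin{equation}
-\partial_t\varphi-\Delta\varphi+a\varphi+f'(\bar y)\varphi=\bar y-y_d,\qquad\partial_n\varphi=0,
\label{E5.4}
\end{equation}
in $Q_T$ with $\varphi_T(T)=0$. We extend $\varphi_T$ by zero for $t>T$, and we put $\varphi_0=0$.

\begin{lemma}
There is a function $\bar\varphi$ such that, for every bounded measurable $D\subset\Omega$, $\varphi_T\to\bar\varphi$ in $L^\infty(0,\infty;L^2(D))$ as $T\to\infty$, and
\begin{equation}
\|\bar\varphi(t)\|_{L^2(D)}\le C\,C_D\,\|\bar y-y_d\|_{L^2(\Omega\times(t,\infty))}\quad\forall t\ge0.
\label{E5.5}
\end{equation}
It solves \eqref{E5.4} in the sense of distributions if $\Omega=\R^n$, and in the variational sense on every $Q_T$ if $\Omega$ is bounded.
\label{L5.2}
\end{lemma}

\begin{proof}
For $T'>T\ge0$, the difference $\varphi_{T'}-\varphi_T$ solves \eqref{E5.4} in $Q_{T'}$ with right hand side $(\bar y-y_d)\chi_{(T,T')}$. Since $f'(\bar y)\ge0$ for $t\ge t_*$, inequality \eqref{E2.7} in reversed time gives
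\[
|\varphi_{T'}(t)-\varphi_T(t)|\le C\int_{\max\{t,T\}}^{T'}S(s-t)|\bar y(s)-y_d(s)|\ds,\qquad t\le T'.
\]
We multiply by $|v|$, with $v\in L^2(D)$, and use the symmetry of $S$ and \eqref{E5.3}. This yields
\[
\|\varphi_{T'}(t)-\varphi_T(t)\|_{L^2(D)}\le C\,C_D\,\|\bar y-y_d\|_{L^2(\Omega\times(\max\{t,T\},\infty))}.
\]
The convergence follows, and $T=0$ gives \eqref{E5.5}. The equation passes to the limit in distributions. If $\Omega$ is bounded we may take $D=\Omega$, and the energy estimate then gives convergence in $W(0,T)$ for every fixed $T$.
\end{proof}

\begin{theorem}
Assume \eqref{E2.1}, \eqref{E5.1}, and \eqref{E5.2}. Let $\bar u$ be feasible and locally optimal for \Pb\ with respect to the norm of $\UU$, and let $\bar\varphi$ be given by Lemma \ref{L5.2}. Then there exist $\bar\lambda\in\partial j(\bar u)$ and $\bar\mu$, both in $L^\infty(0,\infty;L^2(\omega))$, such that
\begin{align}
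&\int_{Q_\omega}\bar\mu(u-\bar u)\dx\dt\le0\quad\forall u\in\Uad\cap\UU,\label{E5.6}\\
&\bar\varphi_{\mid Q_\omega}+\kappa\bar\lambda+\bar\mu=0.\label{E5.7}
\end{align}
\label{T5.1}
\end{theorem}

\begin{proof}
For $v\in\UU$, integration by parts gives
\[
\int_{Q_T}(\bar y-y_d)z_v\dx\dt=\int_{Q_\omega}\varphi_Tv\dx\dt.
\]
By Lemmas \ref{L5.1} and \ref{L5.2}, the derivative of the tracking term at $\bar u$ in the direction $v$ is therefore $\int_{Q_\omega}\bar\varphi v\dx\dt$. Optimality and the convexity of $j$ imply
\begin{equation}
\int_{Q_\omega}\bar\varphi(u-\bar u)\dx\dt+\kappa j(u)-\kappa j(\bar u)\ge0\quad\forall u\in\Uad\cap\UU.
\label{E5.8}
\end{equation}
The functional $j$ is continuous on $L^1(0,\infty;L^2(\omega))$, and $\bar\varphi_{\mid Q_\omega}$ belongs to the dual of this space. The sum rule for convex subdifferentials gives \eqref{E5.6} and \eqref{E5.7}.
\end{proof}

\begin{corollary}
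Under the assumptions of Theorem \ref{T5.1}, there is $T_0<\infty$ such that $\bar u(t)=0$ for a.a.\ $t>T_0$.
\label{C5.1}
\end{corollary}

\begin{proof}
By \eqref{E5.5} there is $T_0$ such that $\|\bar\varphi(t)\|_{L^2(\omega)}\le\kappa/2$ for $t\ge T_0$. Since $j(\bar u)<\infty$ and $\K$ is closed, $0\in\K$. Hence $u=\bar u\chi_{(0,T_0)}$ is admissible, and \eqref{E5.8} gives $\frac\kappa2\int_{T_0}^\infty\|\bar u(t)\|_{L^2(\omega)}\dt\le0$.
\end{proof}

\section{Sharpness of the Assumptions}
\label{S6}

We first show that Theorem \ref{T2.2} fails for $n=3$ and $r=4$. That a priori bounds break down at the Sobolev exponent is classical \cite{NST84}. The construction below uses the explicit stationary solutions of the critical equation.

\begin{proposition}
Let $n=3$, and let $f\in C^1(\R)$ satisfy $f(0)=0$ and $f(s)=-s^5$ for $s\ge1$. Assume that $\omega$ contains a ball and that $\K$ is given by \eqref{E1.2}. Then there are data $y_0$, $g$, $y_d$ such that, for every $\kappa>0$, problem \Pb\ has feasible controls but no solution.
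\end{proposition}

\begin{proof}
We may assume that the ball is centered at the origin. Let $\eta$ be a smooth function with compact support in the ball, with $0\le\eta\le1$ and $\eta=1$ near the origin. For $0<s\le1$ set
\[
U_s(x)=\frac{3^{1/4}s}{(s^4+|x|^2)^{1/2}},\qquad Y_s=\eta U_s.
\]
Then $-\Delta U_s=U_s^5$, $U_s\le3^{1/4}s/|x|$, and $|\partial_sU_s|\le3^{1/4}/|x|$. On the part of the ball where $\eta$ is not locally equal to one, $U_s$ and its spatial derivatives up to order two are $O(s)$. Moreover, $|f(\xi)+\xi^5|\le C\xi$ for $\xi\ge0$. Since $|x|^{-1}\in L^2_{loc}(\R^3)$, we obtain
\begin{equation}
\|Y_s\|+\|-\Delta Y_s+aY_s+f(Y_s)\|\le Cs,\qquad\|\partial_sY_s\|\le C.
\label{E6.1}
\end{equation}

For $s_0\in(0,1]$ define $y_0=Y_{s_0}$ and
\[
y_d(t)=\begin{cases}Y_{s_0|t-1|}&\text{if }0\le t\le2,\ t\ne1,\\(3-t)^+Y_{s_0}&\text{if }t>2,\end{cases}\qquad g=\partial_ty_d-\Delta y_d+ay_d+f(y_d).
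\]
By \eqref{E6.1}, $y_d$ and $g$ belong to $L^\infty(0,\infty;L^2(\Omega))$, and both vanish for $t>3$.

Let $y_k(t)=Y_{s_0/k}$ for $|t-1|<1/k$, and $y_k(t)=y_d(t)$ otherwise. Then $y_k\in W(0,\infty)\cap L^\infty(Q)$ is the state of the control
\[
u_k=\partial_ty_k-\Delta y_k+ay_k+f(y_k)-g.
\]
This control is supported in $\omega\times\{|t-1|\le1/k\}$. By \eqref{E6.1}, $\|u_k(t)\|\le Cs_0$, so $u_k\in\Uad$ if $s_0$ is small. We have $j(u_k)\to0$ and $y_k\to y_d$ in $L^2(Q)$. Hence the infimum of \Pb\ is zero. A minimizer would have the state $y_d$. But $y_d$ is unbounded near $t=1$, because $U_s(0)=3^{1/4}/s$.
\end{proof}

In this proposition one may take $f\le0$ with $f=0$ on $(-\infty,1/2]$. Then \eqref{E2.2} and \eqref{E5.1} hold, and so does the inequality in \eqref{E2.1} with $r=4$. Thus the exponent is sharp for $n=3$ in both cases (A) and (C).

Finally, on the whole space, Corollary \ref{C5.1} fails whenever \eqref{E5.2} does.

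\begin{proposition}
Let $\Omega=\R^n$ with $n\le2$, let $a$, $f$, $g$, and $y_0$ vanish, and let $\K$ be given by \eqref{E1.2} or \eqref{E1.3}. For all $y_d$ in a residual subset of $L^2(Q)$, problem \Pb\ has a solution, and no solution vanishes after a finite time.
\end{proposition}

\begin{proof}
The zero control is feasible, so a solution exists by Theorem \ref{T2.2}. We use the following consequence of Plancherel's theorem. If $z\in L^1(\R^n)\cap L^2(\R^n)$ has nonzero integral, then $\|S(t)z\|^2\ge ct^{-n/2}$ for large $t$, and so $S(\cdot)z\notin L^2(Q)$.

For an integer $k\ge0$, let $Z_k$ solve the heat equation with zero initial value and source $\chi_{\omega\times(k,k+1)}$. Then $Z_k$ is bounded and $Z_k\notin L^2(Q)$. For $l>k$, the difference $z_{k,l}=Z_k-Z_l$ belongs to $L^2(Q)$, because $Z_l$ is a time translate of $Z_k$ and $\|\partial_tZ_k(t)\|=O(1/t)$. Since $z_{k,l}=Z_k$ in $Q_l$, we have $\|z_{k,l}\|_{L^2(Q)}\to\infty$ as $l\to\infty$. By the Banach--Steinhaus theorem, the targets satisfying
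\begin{equation}
\sup_{l>k}|(y_d,z_{k,l})_{L^2(Q)}|=\infty\quad\text{for every }k
\label{E6.2}
\end{equation}
form a residual set.

Let $y_d$ satisfy \eqref{E6.2}, and suppose that a solution $\bar u$ vanishes for $t>k$. For small $|\theta|$ the control $\bar u+\theta(\chi_{(k,k+1)}-\chi_{(l,l+1)})$ is admissible, and its state is $\bar y+\theta z_{k,l}$. Optimality gives
\begin{equation}
|(\bar y-y_d,z_{k,l})_{L^2(Q)}|\le2\kappa|\omega|^{1/2}\quad\forall l>k.
\label{E6.3}
\end{equation}
Since $\omega$ is bounded, $(1+|x|^2)\bar y(k)\in L^1(\R^n)$. Since $\bar y\in L^2(Q)$, the integral of $\bar y(k)$ is zero. Therefore, uniformly for $x\in\omega$,
\[
\bar y(x,k+t)=(4\pi t)^{-n/2}\int_{\R^n}\big(\mathrm{e}^{-|x-\xi|^2/(4t)}-1\big)\bar y(\xi,k)\,\mathrm{d}\xi=O(t^{-1-n/2}).
\]
Hence $\phi(t)=\int_\omega\bar y(t)\dx$ is integrable over $(k,\infty)$. For $t\ge l\ge k$, the symmetry of $S$ gives
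\[
\int_{\R^n}\bar y(t)Z_l(t)\dx=\int_l^{\min\{t,l+1\}}\phi(2t-s)\ds.
\]
It follows that $|(\bar y,z_{k,l})_{L^2(Q)}|\le\|\phi\|_{L^1(k,\infty)}$ for all $l>k$. Together with \eqref{E6.3}, this contradicts \eqref{E6.2}.
\end{proof}

\end{document}
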